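# On the strength of the {0, 1/2}-closure under the Lasserre hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what {0, 1/2}-cuts add to the Lasserre hierarchy in the decoding of sparse linear codes. Fix $k\ge3$ and $0<\delta<1$. Consider $m=\Delta n$ equations modulo 2 in $n$ unknowns, with $k$ unknowns each, random right-hand sides and sufficiently large $\Delta$. Put $\ell=n/\Delta^{2/(k-2)}$. For every coefficient matrix and $4\le r\le\ell$, level $r$ applied to the {0, 1/2}-closure proves, with probability at least $1-\exp(-\ell)$, that more than $\Delta^{-\delta}rm/\ell$ equations must be violated. For random matrices and $r\le\Delta^{-\delta}\ell$, this is optimal up to a factor $\Delta^{2\delta}$. As an application, $k$-CNF formulas with arbitrary variable sets, random signs and $n^{1+\beta}$ clauses, $0<\beta<k/2-1$, have with high probability unsatisfiability witnesses that are shorter than the spectral bound by a polynomial factor in the exponent.

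*Keywords:* Integer programming; {0, 1/2}-cuts; Lasserre hierarchy; Decoding; Even covers

## 1. Introduction

Let $P\subseteq[0,1]^N$ be given by a system of inequalities with integral data. Select some inequalities whose sum has even coefficients and an odd right-hand side. At an integer point their slacks add up to an odd number, so the sum of the slacks is at least 1. The inequalities obtained in this way are the {0, 1/2}-cuts of Caprara and Fischetti [6]. Adding all of them to $P$ gives the closure $P_{1/2}$.

The Lasserre hierarchy [15] strengthens $P$ differently. We say that $P$ *survives level $r$* if there is a linear functional $\tilde E$ on the polynomials of degree at most $2r+1$, taken modulo $y_i^2=y_i$, such that
$$\tilde E[1]=1\qquad\text{and}\qquad \tilde E[q^2g]\ge0 \tag{1}$$
whenever $\deg q\le r$ and $g$ is an affine function that is nonnegative on $P$. It is enough to check $g=1$ and the slacks of a defining system. A polytope with an integer point survives every level.

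Letchford, Pokutta and Schulz [16] proved that membership in $P_{1/2}$ is strongly coNP-complete for polytopes in the unit cube. They contrasted this with the tractability of the lift-and-project operators, including Lasserre's. It is natural to ask what the harder closure gives in return.

> How much stronger is level $r$ when it is applied to $P_{1/2}$ instead of $P$?

We answer this question for sparse instances of the problem behind their first reduction, the decoding of linear codes. Let $Q\in\{0,1\}^{m\times n}$ have exactly $k\ge3$ ones in each row $Q_i$, let $d\in\{0,1\}^m$, and let $K\ge0$ be an integer. Define $P(Q,d,K)$ by
$$Q_ix+e_i-2\sum_{s=1}^{\lceil k/2\rceil}z_{is}=d_i\quad(i\in[m]),\qquad \sum_{i=1}^m e_i\le K,\qquad 0\le x,e,z\le1, \tag{2}$$
where each equation stands for two inequalities. This polytope has an integer point exactly when some $x$ violates at most $K$ of the congruences $Qx\equiv d \pmod 2$. Throughout,
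$$\Delta=m/n,\qquad \ell=n/\Delta^{2/(k-2)}.$$

For random $Q$, levels somewhat below $\ell$ cannot exclude even $K=0$ [10,20]. For random $d$, the cuts alone exclude $K$ up to roughly $m/\ell$; this is the counting argument in [8,11].

Our main result is that the level multiplies the bound given by the cuts. Fix $\delta\in(0,1)$ and let $\Delta$ be sufficiently large. For **every** $Q$, random $d$ and $4\le r\le\ell$, level $r$ applied to the closure excludes $K\le\Delta^{-\delta}rm/\ell$, with probability at least $1-\exp(-\ell)$ (Theorem 3.1). For random $Q$ and $r\le\Delta^{-\delta}\ell$, with high probability it excludes no $K\ge\Delta^{\delta}rm/\ell$ (Theorem 4.1).

The first theorem rests on a structural result about arbitrary sparse matrices, proved in Section 2. In Section 5 we apply it to $k$-CNF formulas with arbitrary variable sets and random signs. For $k=3$ and $n^{1+\beta}$ clauses, $0<\beta\le2/5$, we obtain unsatisfiability witnesses of size $\exp(n^{1-5\beta/2+\gamma})$ for every fixed $\gamma>0$. Spectral methods give $\exp(n^{1-2\beta+\gamma})$. We prove that the witnesses exist and can be checked within this bound. We do not give a comparably fast way to find them.

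### 1.1. Related work

The cuts used in Section 3 are the cocircuit inequalities of Barahona and Grötschel [4]. In linear programming decoding they arise from redundant parity checks [9]. For packing and set-covering problems, tractable relaxations approximate the closure bound to any fixed precision; see [5,17].

The closest earlier work is that of Feige, Kim and Ofek [8]. They combined a spectral bound with a packing of short linear dependencies to obtain polynomial-size witnesses for random 3-CNF formulas with $Cn^{7/5}$ clauses. Guruswami, Kothari and Manohar [11] extended this approach to arbitrary hypergraphs by proving Feige's conjectured Moore bound up to logarithmic factors. Hsieh, Kothari and Mohanty [12] simplified and sharpened that proof. A packing of dependencies of size $\ell$ certifies at most $m/\ell$ violations, and Theorem 3.1 passes this limit. The trade-off between density and level without cuts is studied in [11,14,18,19]. For dense systems with subexponentially many equations, Kothari, Lin and Manohar [13] give a refutation algorithm that outperforms the hierarchy.

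Several of our tools are borrowed. The grouping of rows in Section 2 follows the decompositions in [11,12]. The use of a stationary walk to prove a Moore bound goes back to [2], and spread distributions are familiar from [3]. A list of short dual vectors serves as a witness of distance in the lattice setting of [1]. Section 4 adds noise to the construction of Grigoriev [10] and Schoenebeck [20].

## 2. A random even cover inside a few spread sets

We identify sets with vectors over $\mathbb F_2$. For $A\subseteq[m]$, let $\partial A=\sum_{i\in A}Q_i \bmod 2$. The set $A$ is an *even cover* if $\partial A=0$. A random set $W$ is *$\pi$-spread* if $\Pr[T\subseteq W]\le\pi^{|T|}$ for every $T$.

A short even cover has strongly dependent elements, since each of its rows must meet other rows of the cover. We show that it can nevertheless be placed inside a bounded number of spread sets.

**Theorem 2.1.** *For every $k\ge3$ and $\delta\in(0,1)$ there are constants $\tau\in\mathbb N$, $c>0$, $C\ge1$ and $\Delta_0$ with the following property. Let $Q$ have $k$ ones per row, and put $u=\Delta^{-2(1-\delta)/(k-2)}$. If $\Delta\ge\Delta_0$ and $un\ge C$, then there are jointly distributed random sets $A,W_1,\dots,W_\tau\subseteq[m]$ such that*

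(i) *$A$ is an even cover contained in $W_1\cup\dots\cup W_\tau$;*

(ii) *each $W_a$ is $(Cu/\Delta)$-spread;*

(iii) *$\Pr[A=A_0]\le\Delta^{-cun}$ for every $A_0$.*

We write $H$ for entropy, with natural logarithms. Gibbs' inequality states that $H(Y)\le \mathbb E\ln(1/w(Y))+\ln\sum_y w(y)$ for positive weights $w$. Suppose that $Y\subseteq X$ are random sets and that $X$ is determined by $\xi$. The weights $\kappa^{-|Y|}$ then give
$$H(Y\mid\xi)\le \mathbb E|Y|\,\ln\kappa+\mathbb E|X|/\kappa\qquad(\kappa>0). \tag{3}$$

**Proof.** Put $\Gamma=\Delta^\delta$, so that $u^{k/2-1}=\Gamma/\Delta$. Constants implicit in this proof depend only on $k$.

*Step 1. Pairing the rows.* Let $D_j=1+\lceil u^{j-k/2}\rceil$. Process $j=k,k-1,\dots,1$ in this order. As long as some $j$-set of variables lies in $D_j$ remaining rows, remove $D_j$ such rows. Call them a *group*, and call the $j$-set its *kernel*.

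At most $n(D_1-1)\le 2m/\Gamma\le m/2$ rows remain at the end. Hence, for some $j$, the groups with kernel size $j$ contain at least $m/(2k)$ rows. We keep only these groups. By the order of processing, any $t$ variables outside the kernel lie together in at most $D_{j+t}$ rows of a group.

A *pair* consists of two rows of one group, listed in increasing order. Let $\mathcal G$ be the set of pairs. Put $h=\max\{k-j,1\}$, and define $v$, $p$ and $\mu$ by
$$v^h=\frac{u^{k/2}}{\max\{1,u^{j-k/2}\}},\qquad p=\frac{v^h}{\Gamma},\qquad \mu=p|\mathcal G|.$$
Then $v\le u$, with equality if $j\le k/2$. Moreover,
$$(D_j-1)p=\Theta(u/\Delta),\qquad \mu=\Theta(un). \tag{4}$$
By the choice of $C$ and $\Delta_0$, we may assume that $\mu\ge1$ and $v\le1/2$.

We give each pair $g$ two *halves* $I_0(g)$ and $I_1(g)$, each of size $h$. If $j<k$, split the nonkernel variables of the first row into parts of sizes $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$. Split those of the second row into parts of sizes $\lfloor h/2\rfloor$ and $\lceil h/2\rceil$. Tag each variable by 1 or 2 according to its row. The two first parts form $I_0(g)$, and the two second parts form $I_1(g)$. If $j=k$, both halves consist of one dummy element, which counts as the zero vector. In either case, $\partial g$ is the sum modulo 2 of the elements of the two halves, with tags ignored.

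For $s\in\{0,1\}$ and every set $T$, each group satisfies
$$\#\{g\text{ in the group}:T\subseteq I_s(g)\}\le 9v^{|T|-h}. \tag{5}$$
This is immediate if $j\ge k/2$, since a group then has only one pair. Otherwise, let $h_1,h_2$ be the sizes of the two parts of $I_s$. We may assume that $T$ avoids the kernel and has $t_i\le h_i$ elements with tag $i$. Since $h_i\ge(k-j-1)/2\ge k/2-j$, we have $D_{j+t_i}\le3u^{t_i-h_i}$. Multiplying the two bounds gives (5).

*Step 2. Regularizing the halves.* Steps 2 and 3 are carried out separately for $s=0$ and $s=1$. Call the tagged variables (or the dummy) *symbols*, and give each of them weight $v$. The weight $w(T)$ of a set of symbols is the product of their weights. Initially, the *label* of $g$ is $I_s(g)$.

While some nonempty set $T$ of symbols lies in more than $\lceil w(T)/p\rceil$ labels, choose exactly $\lceil w(T)/p\rceil$ of these labels. In each of them, replace $T$ by the same new symbol, of weight $w(T)$.

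A new symbol is never replaced on its own, so each label changes at most $2h$ times and the process terminates. Each symbol represents a set of original symbols. The label of $g$ represents a partition of $I_s(g)$ and has weight $v^h=p\Gamma$. The weight of a new symbol is at most $p$ times the number of labels that receive it. Thus, at the end,
$$\sum_{\text{symbols }\alpha}w(\alpha)\le2nv+2h\mu=O(\mu),\qquad p\cdot\#\{\text{labels containing }T\}\le2w(T) \tag{6}$$
for all nonempty $T$.

*Step 3. Resampling a layer.* A *layer* is a random set $L\subseteq\mathcal G$ that contains each pair independently with probability $p$. Its *state* $\sigma_s(L)$ is the multiset union of its labels. Apply Gibbs' inequality with product weights on multisets. By (6),
$$H(\sigma_s(L))\le\mu\ln\frac1{p\Gamma}-\sum_\alpha\ln(1-w(\alpha))\le\mu\ln\frac1{p\Gamma}+O(\mu).$$
Since $H(L)\ge\mu\ln(1/p)$, it follows that
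$$H(L\mid\sigma_s(L))\ge\mu\ln\Gamma-O(\mu). \tag{7}$$

Let $X_s(L)$ be the set of pairs all of whose symbols occur in $\sigma_s(L)$. Let $Y_s(L)$ consist of those members of $X_s(L)$ whose group contains a pair of $L$. We claim that
$$\mathbb E|X_s(L)|=O(\Gamma\mu),\qquad \mathbb E|Y_s(L)|=O(\mu). \tag{8}$$

If $g\in X_s(L)$, its label can be partitioned into blocks that lie in the labels of distinct pairs of $L$. By (6) and independence, a given partition does so with probability at most $2^hp\Gamma$. This proves the first bound.

If $g\in Y_s(L)$, choose $g_0\in L$ in the same group, and let $T$ be the intersection of the two labels. Given $T$, there are at most $9w(T)/v^h$ candidates for $g_0$, by (5). The other symbols of $g$ have weight $v^h/w(T)$ and are covered by pairs different from $g_0$. Each $T$ therefore contributes probability $O(p)$, which proves the second bound.

Now let $L'$ be a conditionally independent copy of $L$ given $\sigma_s(L)$. Then $L'\subseteq X_s(L)$. Apply (3) to $L'\cap Y_s(L)$ with $\kappa=1$, and to $L'\setminus Y_s(L)$ with $\kappa=\Gamma$. By (8),
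$$H(L'\mid L)\le \mathbb E|L'\setminus Y_s(L)|\,\ln\Gamma+O(\mu).$$
The left-hand side equals that of (7), and $\mathbb E|L'|=\mu$. Hence $\mathbb E|L'\cap Y_s(L)|=O(\mu/\ln\Gamma)$.

For a group $G$, let $f_G(L)$ indicate that $L$ has a pair in $G$. Let $\Pi_s$ denote conditional expectation given $\sigma_s$, which is an orthogonal projection. We have shown that
$$\sum_G\|\Pi_sf_G\|_2^2=\sum_G\mathbb E[f_G(L)f_G(L')]=O(\mu/\ln\Gamma). \tag{9}$$

*Step 4. A stationary walk.* Let $L_1$ be a layer. For $i<t$, obtain $L_{i+1}$ by resampling $L_i$ given $\sigma_{i\bmod2}(L_i)$. The constant $t$ is chosen below. Every $L_i$ has the distribution of a layer.

For $i<i'$, the expectation $\mathbb E[f_G(L_i)f_G(L_{i'})]$ is the inner product of $f_G$ with a nonempty product of the projections applied to $f_G$. It is therefore at most $\|\Pi_0f_G\|_2^2+\|\Pi_1f_G\|_2^2$.

Call $g\in L_i$ *isolated* if its group contains no other pair of $L_i$ and no pair of another layer. By (5) with $T=\emptyset$, on average at most $9\mu/\Gamma$ pairs of $L_i$ share a group with another pair of $L_i$. Together with (9), this shows that $L_i$ has $O(t\mu/\ln\Gamma)$ nonisolated pairs on average.

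Let $Z\subseteq[m]$ be the sum modulo 2 of all pairs in all $t$ layers. Let $U$ be the set of pairs $g$ whose group meets $Z$ exactly in $g$. Then $U$ is determined by $Z$, contains all isolated pairs, and satisfies $\mathbb E|U|\le t\mu$. For $i\ge2$, apply (3) to $L_i\cap U$ with $\kappa=1$. Apply it also, with $\kappa=\Gamma$, to $L_i\setminus U\subseteq X_{(i-1)\bmod 2}(L_{i-1})$. This gives
$$H(L_i\mid L_{i-1},Z)=O(t\mu).$$
By (7) and the Markov property,
$$H(Z)\ge H(L_2,\dots,L_t\mid L_1)-H(L_2,\dots,L_t\mid L_1,Z)\ge(t-1)\mu\ln\Gamma-O(t^2\mu).$$

On the other hand, consecutive layers have equal states on one side, so the corresponding halves cancel in $\partial Z$. Only one side of $L_1$ and one side of $L_t$ remain. Thus $\mathbb E|\partial Z|\le2h\mu$. Using (3) with $X=[n]$ and $\kappa=1/u\le\Delta^2$, we get $H(\partial Z)=O(\mu\ln\Delta)$. Choose $t$ to be a sufficiently large multiple of $1/\delta$, and then choose $\Delta_0$ sufficiently large. We obtain
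$$H(Z\mid\partial Z)\ge\mu\ln\Delta.$$

*Step 5. Closing the walk.* Take a conditionally independent copy of the whole walk given $\partial Z$, and let $Z'$ be its sum. Then $A=Z+Z'$ is an even cover, and
$$H(A)\ge H(Z\mid Z')=H(Z\mid\partial Z)\ge\mu\ln\Delta.$$
By (3) with $\kappa=m/\mu\le\Delta^4$, we have $\mathbb E|A|\ge\mu/5$. Since $|A|$ is at most twice the total size of the $2t$ layers, $\mathbb E|A|^2\le32t^2\mu^2$. The Paley–Zygmund inequality shows that $|A|\ge\mu/10$ with probability at least $1/(3200t^2)$. We condition on this event.

For each layer, form the set of first rows and the set of second rows of its pairs. These are the sets $W_1,\dots,W_\tau$, with $\tau=4t$, and (i) holds. Before conditioning, each $W_a$ contains the rows independently, each with probability at most $(D_j-1)p$. Conditioning multiplies probabilities by at most $3200t^2$. So (4) gives (ii) for a suitable $C$.

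Finally, suppose that $A=A_0$. Then some $W_a$ contains $b=\lceil|A_0|/\tau\rceil\ge\mu/(10\tau)$ elements of $A_0$. This has probability at most $\tau(3\tau Cu/\Delta)^b\le\Delta^{-b/2}$, which proves (iii). □

## 3. The bound proved at level $r$

**Theorem 3.1.** *For every $k\ge3$ and $\delta\in(0,1)$ there is a $\Delta_0$ such that the following holds. Let $Q$ be any matrix with $k$ ones per row and $\Delta\ge\Delta_0$, and let*
$$4\le r\le\ell,\qquad K\le\Delta^{-\delta}\,rm/\ell .$$
*For uniformly random $d$, with probability at least $1-\exp(-\ell)$, the closure $P_{1/2}(Q,d,K)$ does not survive level $r$. With the same probability, the absence of integer points has a witness that can be checked in time $m^{O(r)}$.*

The idea is as follows. Suppose that there are only $K$ errors. By Theorem 2.1, a random cover rarely contains many of them, so their parity on the cover is nearly a polynomial of low degree. The cuts force this parity to agree with $d(A)=\sum_{i\in A}d_i$. But for random $d$, the sign $(-1)^{d(A)}$ is almost uncorrelated with all low-degree monomials in the incidence vector of $A$. The next lemma carries out this argument within the hierarchy.

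**Lemma 3.2.** *Let $R\ge1$ be an integer, $B=2^{18}$ and $\theta=100B\tau$. Let $\nu$ be the number of sets $T\subseteq[m]$ with $|T|\le4R$. Suppose that random sets $A,W_1,\dots,W_\tau$ satisfy Theorem 2.1(i) and that, for all these $T$ and all $a$,*
$$\Pr[T\subseteq W_a]\le\pi^{|T|},\qquad \Big|\mathbb E\big[(-1)^{d(A)}\mathbf 1_{T\subseteq A}\big]\Big|\le\frac1{3B^R\nu}. \tag{10}$$
*If $3^\theta\pi K\le R$, then $P_{1/2}(Q,d,K)$ does not survive level $4R$.*

**Proof.** Suppose that $\tilde E$ satisfies (1) for the closure at level $4R$. Write $e_T=\prod_{i\in T}e_i$ and $N_A=\sum_{i\in A}e_i$. For $|T|\le4R$, both $e_T$ and $1-e_T$ equal their own squares, so $0\le\tilde E[e_T]\le1$. Also $\binom{N_A}{t}=\sum_{T\subseteq A,\,|T|=t}e_T$.

Let $A$ be an even cover, and let $F\subseteq A$ satisfy $|F|\not\equiv d(A) \pmod 2$. Select one inequality from each equation in $A$, the upper bounds on $e_i$ for $i\in F$, and the lower bounds for $i\in A\setminus F$. On $P$, the resulting cut reads
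$$\sum_{i\in F}(1-e_i)+\sum_{i\in A\setminus F}e_i-1\ge0. \tag{11}$$

For $0\le f\le R$, define the polynomial
$$\Phi_f(N)=-\binom Nf\,(N-f-1)\binom{N-f-1}{R}^2 .$$
It equals 1 at $N=f$ and vanishes at all other integers in $[0,R]$. Multiply (11) by the square of $e_F\binom{N_A-f-1}{R}$ and sum over $|F|=f$. This gives
$$\tilde E[\Phi_f(N_A)]\le0\qquad\text{whenever } f\not\equiv d(A)\pmod 2.$$
With $\Phi^+=\sum_f\Phi_f$ and $\Phi^-=\sum_f(-1)^f\Phi_f$, it follows that
$$\tilde E[\Phi^+(N_A)]\le(-1)^{d(A)}\,\tilde E[\Phi^-(N_A)]. \tag{12}$$

Both $\Phi^\pm$ have degree at most $4R$. On $\{0,\dots,4R\}$ their absolute values are at most $2^{4R}\cdot4R\cdot2^{8R}\le2^{14R}$. Their coefficients in the basis $\binom Nt$ are finite differences at 0, and so have absolute value at most $B^R$. Since $\Phi^+=1$ on $\{0,\dots,R\}$, its constant coefficient is 1 and its next $R$ coefficients vanish.

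Average (12) over $A$. By (10), the right-hand side becomes at most $1/3$. Therefore
$$\frac23\le B^R\sum_{t=R+1}^{4R}\mathbb E\,\tilde E\binom{N_A}{t}\le B^R\sum_{t=R+1}^{4R}M_t,\qquad M_t:=\frac{\mathbb E\,\tilde E[N_A^t]}{t!}. \tag{13}$$

It remains to bound $M_t$. Let $S=\sum_{i=1}^me_i$. Every power of $S$ is a nonnegative combination of the monomials $e_T$, and $\tilde E[e_T(K-S)]\ge0$. Hence $\tilde E[S^b]\le K^b$ for $b\le4R$.

Put $X_a=\sum_{i\in W_a}e_i$ and $\lambda=\pi K$. By (10),
$$\mathbb E\,\tilde E\Big[b!\binom{X_a}{b}\Big]\le\pi^b\,\tilde E[S^b]\le\lambda^b .$$
The right-hand side is the $b$th factorial moment of a Poisson variable with mean $\lambda$. Powers are nonnegative combinations of falling factorials. So $\mathbb E\,\tilde E[X_a^t]$ is at most the $t$th moment of that variable, which is at most $t!\,\theta^{-t}\exp(3^\theta\lambda)\le t!\,\theta^{-t}3^R$.

Let $t$ be even, and let $\bar X$ be the average of the $X_a$. The binary form $X^t-Y^t-tY^{t-1}(X-Y)$ is nonnegative, and hence a sum of squares. Substitute $(X,Y)=(X_a,\bar X)$ and sum over $a$ to get $\tau\tilde E[\bar X^t]\le\sum_a\tilde E[X_a^t]$. Since $N_A\le\tau\bar X$ coefficientwise,
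$$M_t\le(\tau/\theta)^t\,3^R\qquad(t\le4R\text{ even}).$$
For odd $t$, the inequality $\tilde E[N_A^{t-1}(N_A-t)^2]\ge0$ gives $M_t\le M_{t-1}+M_{t+1}$.

The right-hand side of (13) is thus at most $6R(3B\tau/\theta)^R=6R(3/100)^R<1/3$, a contradiction. □

**Proof of Theorem 3.1.** Apply Theorem 2.1 with $\delta/4$ in place of $\delta$. The ratio $un/\ell$ is then a fixed positive power of $\Delta$, and is at most $\Delta^{\delta/2}$. In particular, $un\ge C$ when $\Delta$ is large.

Put $R=\lfloor r/4\rfloor\ge r/8$ and $\pi=\lceil Cun\rceil/m$. The first condition in (10) holds, and
$$\pi K\le2C\Delta^{-\delta/2}r\le3^{-\theta}R$$
for large $\Delta$.

For distinct sets $A_0$, the functions $d\mapsto(-1)^{d(A_0)}$ are orthonormal. Hence the expectation in the second condition of (10) has mean square at most $\sum_{A_0}\Pr[A=A_0]^2\le\Delta^{-cun}$ over $d$. Also $\nu\le(3m/\ell)^\ell\le\Delta^{4\ell}$. By Markov's inequality and a union bound, the second condition fails with probability at most
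$$9B^{2R}\nu^3\Delta^{-cun}\le9B^{\ell}\Delta^{12\ell-cun}\le\exp(-\ell).$$
Lemma 3.2 now gives the first assertion.

For the second, regard (10) as a linear system in the probabilities of the tuples $(A,W_1,\dots,W_\tau)$ that satisfy (i). Apart from nonnegativity, it has $O(\nu)$ constraints, with coefficients in $\{0,\pm1\}$ and rational right-hand sides of polynomial length. A basic feasible solution has $O(\nu)$ nonzero entries and encoding length $m^{O(r)}$. This solution is the witness. The verifier checks the hypotheses of Lemma 3.2. □

## 4. A matching limit for random matrices

**Theorem 4.1.** *For every $k\ge3$ and $\delta\in(0,1)$ there is a $\Delta_0$ such that the following holds. Let $\Delta\ge\Delta_0$, and let the rows of $Q$ be independent, uniformly random $k$-sets. With probability $1-o(1)$ as $n\to\infty$, the closure $P_{1/2}(Q,d,K)$ survives level $r$ for all $d$ and all*
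$$1\le r\le\Delta^{-\delta}\ell,\qquad K\ge\Delta^{\delta}\,rm/\ell .$$

We first note that a square of low degree cannot shift a sum of independent bits very far.

**Lemma 4.2.** *Let the $e_i$ be independent bits with mean $\varepsilon\in(0,1/2]$, and let $q$ have degree at most $\rho$. If $\varepsilon|A|\ge25\rho$, then*
$$\sum_{i\in A}\big|\mathbb E[q^2(e_i-\varepsilon)]\big|\le\tfrac12\,\varepsilon|A|\,\mathbb E[q^2].$$

**Proof.** Put $\sigma=\sqrt{\varepsilon(1-\varepsilon)}$ and $\varphi_i=(e_i-\varepsilon)/\sigma$. Write $q=q_i'+\varphi_iq_i$, where $q_i'$ and $q_i$ do not depend on $e_i$. Then
$$\mathbb E[q^2(e_i-\varepsilon)]=2\sigma\,\mathbb E[q_i'q_i]+(1-2\varepsilon)\,\mathbb E[q_i^2].$$
Products of distinct $\varphi_i$ are orthonormal, so $\mathbb E[(q_i')^2]\le\mathbb E[q^2]$ and $\sum_i\mathbb E[q_i^2]\le\rho\,\mathbb E[q^2]$. By Cauchy–Schwarz, the sum in the lemma is at most $(2\sqrt{\varepsilon|A|\rho}+\rho)\,\mathbb E[q^2]$. □

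**Proof of Theorem 4.1.** Put $\eta=\delta/16$ and $s_1=\Delta^{-\delta/2}\ell$. We may assume $s_1\ge1$. We claim that, with probability $1-o(1)$,
$$|\partial A|\ge\eta|A|\qquad\text{whenever }|A|\le s_1. \tag{14}$$
A set of $s$ rows that violates (14) involves at most $b=\lfloor(k+\eta)s/2\rfloor$ variables. Such a set exists with probability at most
$$\binom ms\binom nb\Big(\frac bn\Big)^{ks}\le\Big(C_k\Delta\,(s/n)^{(k-2-\eta)/2}\Big)^s\le\Big(C_k\Delta^{-\delta/16}(s/s_1)^{1/4}\Big)^s .$$
The sum over $s\le s_1$ is $O(\Delta^{-\delta/16}s_1^{-1/4})=o(1)$. From now on we assume (14).

Put $w=\eta s_1/4$ and $s_0=w/(2k)$. For large $\Delta$ we have $kr\le w/4$. For $S\subseteq[n]$ with $|S|\le2w$, call $A$ a *filling* of $S$ if $\partial A=S$ and $|A|\le s_1$. By (14), a filling has size at most $|S|/\eta\le s_1/2$. Consequently, fillings are unique, and the sum of two fillings is a filling whenever its boundary has size at most $2w$.

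Fix $e\in\{0,1\}^m$. Write
$$\chi_S(x)=(-1)^{\sum_{j\in S}x_j},\qquad b_A=(-1)^{\sum_{i\in A}(d_i+e_i)} .$$
For $|S|\le 2w$, define $\tilde E_e[\chi_S]=b_A$ if $S$ has the filling $A$, and $\tilde E_e[\chi_S]=0$ if it has none.

On sets of size at most $w$, the relation "$I+J$ has a filling" is an equivalence relation. Choose a smallest set $I_0$ in each class, and let $A(I)$ be the filling of $I+I_0$. For $q=\sum_{|I|\le w}q_I\chi_I$,
$$\tilde E_e[q^2]=\sum_{\text{classes}}\Big(\sum_{I\text{ in the class}}q_I\,b_{A(I)}\Big)^2,\qquad |A(I)|\le2|I|/\eta. \tag{15}$$

We need the following local property. Let $|A|\le s_0$, and let $g$ be a function of a set $V\supseteq\partial A$ of at most $w/2$ variables. Suppose that $g\ge0$ whenever $\chi_{\partial A}=b_A$. Then
$$\tilde E_e[q^2g]\ge0\qquad\text{for }\deg q\le w/4. \tag{16}$$
Indeed, addition of fillings shows that $\tilde E_e[f(\chi_{\partial A}-b_A)]=0$ when $\deg f\le w$. Expand $g$ in the indicators $\mathbf 1_\alpha$ of the assignments to $V$. If $\alpha$ violates $\chi_{\partial A}=b_A$, the choice $f=q^2\mathbf 1_\alpha$ gives $\tilde E_e[q^2\mathbf 1_\alpha]=0$. For the other $\alpha$, we have $g(\alpha)\ge0$ and $\tilde E_e[(q\mathbf 1_\alpha)^2]\ge0$. This proves (16).

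Let $z_{is}(x)$ indicate that $Q_ix-d_i\ge2s-1$. With this choice, the $i$th equation of (2) holds whenever it holds modulo 2. Put $\rho=r+2kr/\eta$ and $\varepsilon=25\rho/s_0$, which is at most $1/2$ for large $\Delta$. Take the $e_i$ independent with mean $\varepsilon$, and define
$$\tilde E[f]=\mathbb E_e\,\tilde E_e\big[f(x,e,z(x))\big].$$

Let $\deg q\le r$. After substitution, $q$ has degree at most $kr$ in $x$. By (15), the function $e\mapsto\tilde E_e[q^2]$ is a sum of squares of polynomials of degree at most $\rho$, and Lemma 4.2 applies to each of them.

We now verify (1). The equations follow from (16) with $A=\{i\}$, and the bounds follow with $A=\emptyset$. Since $1\le\varepsilon m=O(\Delta^{\delta/2}rm/\ell)$, we have $K-1\ge3\varepsilon m/2$. Lemma 4.2 with $A=[m]$ gives
$$\tilde E\Big[q^2\Big(K-1-\sum_ie_i\Big)\Big]\ge0 .$$
This settles the inequality $\sum_ie_i\le K$, and also every cut that uses it.

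Consider any other cut. If it uses both bounds of one variable, it is implied by (2). Otherwise, let $A$ be the set of equations of which it uses exactly one inequality. Since all coefficients must add up to even numbers, the cut uses one bound for each $e_i$ with $i\in A$, one for each $x_j$ with $j\in\partial A$, and no others. On $P$ it reads
$$\sum_{i\in A}\bar e_i+\sum_{j\in\partial A}\bar x_j\ge1,$$
where each barred term is a variable or its complement. The left-hand side is odd at all binary points with $\chi_{\partial A}=b_A$.

*Case 1.* $|A|\le s_0$. Then (16) applies for every $e$.

*Case 2.* $|A|>s_0$. Each $\bar e_i$ has mean at least $\varepsilon$. Lemma 4.2 gives
$$\tilde E\Big[q^2\sum_{i\in A}\bar e_i\Big]\ge\tfrac12\varepsilon|A|\,\tilde E[q^2]\ge\tilde E[q^2],$$
and the terms $\tilde E[q^2\bar x_j]$ are nonnegative. □

Fixing $e=0$ in this proof recovers the known fact that, without the cuts, even $P(Q,d,0)$ survives all these levels.

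## 5. Witnesses for unsatisfiability

A $k$-CNF formula is *semirandom* if the $k$ distinct variables of each clause are arbitrary and all signs are independent and uniform. A verifier is *sound* if it accepts no witness for any satisfiable formula.

**Theorem 5.1.** *For every $k\ge3$ there is an $\alpha_k>2/(k-2)$ with the following property. For all fixed $\beta,\gamma>0$ there is a sound verifier with running time*
$$\exp\big(O(n^{\max\{0,\,1-\alpha_k\beta\}+\gamma})\big)$$
*such that a semirandom $k$-CNF formula with at least $n^{1+\beta}$ clauses has an accepted witness with probability $1-o(1)$. For odd $k$ one can take*
$$\alpha_k=\frac{2}{k-2}\cdot\frac{k+2}{k+1},$$
*so that $\alpha_3=5/2$.*

The spectral refutations of [11,18] correspond to the value $2/(k-2)$.

We use the following result [11, Theorem 5.1]. For each fixed $j\ge2$ there is a constant $a>0$ as follows. Consider polynomially many $j$-sets $C_1,\dots,C_m\subseteq[n]$, not necessarily distinct, with independent uniform signs $b_i$, and let $2j\le s\le n/2$. In time $n^{O(s)}$ one can compute an upper bound on
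$$\max_{y\in\{\pm1\}^n}\Big|\sum_ib_i\prod_{l\in C_i}y_l\Big|$$
that is at most $\varepsilon m$ with probability $1-o(1)$, provided that
$$\Delta\ge(n/s)^{j/2-1}\,\varepsilon^{-a}\,(\ln n)^{O(1)}. \tag{17}$$

For even $j$ one can take $a=2$. We recall the argument of [12]. Index matrices by the $s$-subsets of $[n]$, and let $M_i$ have a 1 in position $(I,J)$ when $I+J=C_i$. The matrix $D=\sum_iM_i^2$ is diagonal, and its mean diagonal entry is $\bar D=\Theta(m(s/n)^{j/2})$. Put $G=D+\bar D\,\mathrm{Id}$ and $B_i=G^{-1/2}M_iG^{-1/2}$. Then $\sum_iB_i^2\preceq\mathrm{Id}/\bar D$. The tail bound for matrix Rademacher series [21] gives
$$\Big\|\sum_ib_iB_i\Big\|=O\Big(\sqrt{s\ln n/\bar D}\Big)$$
with probability $1-o(1)$. Evaluating the quadratic form at $G^{1/2}(\prod_{l\in I}y_l)_I$ shows that the maximum above is at most $2m$ times this norm.

**Proof of Theorem 5.1.** Let $a$ be the constant for $j=k-1$, with $a=2$ if $k$ is odd. Put
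$$\alpha=\alpha_k=\frac2{k-2}\cdot\frac{2a+k-2}{2a+k-3},\qquad\text{so that}\qquad \frac{1-\alpha(k-3)/2}{a}=\alpha-\frac2{k-2}.$$
By discarding clauses and halving $\gamma$, we may assume that $m=\lceil n^{1+\beta}\rceil$ and $\beta<1/\alpha$. Take $s=\lceil n\Delta^{-\alpha}\rceil$. Then (17) holds for some
$$\varepsilon=\Delta^{-\alpha+2/(k-2)}(\ln n)^{O(1)}.$$

We use Feige's reduction to parities [7]. Given an assignment, let $\xi_{i1},\dots,\xi_{ik}\in\{\pm1\}$ be the values of the literals of clause $i$, with $-1$ meaning true. Let $e_i=(1+\prod_l\xi_{il})/2$, which indicates that an even number of them are true. A satisfied clause has $\prod_l(1+\xi_{il})=0$. Hence every satisfying assignment has
$$\sum_ie_i=-\frac12\sum_{\emptyset\ne S\subsetneq[k]}\ \sum_i\prod_{l\in S}\xi_{il}.$$

For each $S$, the inner sum has independent uniform signs. We pad its monomials to degree $k-1$ with at most $k$ new variables, which are set to 1. With probability $1-o(1)$, the verifier can then establish in time $n^{O(s)}$ that every satisfying assignment has $\sum_ie_i\le K:=\lfloor2^{k-1}\varepsilon m\rfloor$.

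Let $Q$ be the clause–variable incidence matrix, and let $d_i$ be one plus the number of negations in clause $i$, modulo 2. Then $d$ is uniform, and a satisfying assignment would give an integer point of $P(Q,d,K)$.

Choose $\delta\in(0,1)$ with $\delta<\alpha-2/(k-2)$ and $\delta\beta<\gamma$, and put
$$r=4+\lceil\Delta^\delta K\ell/m\rceil\le n\Delta^{-\alpha+\delta}(\ln n)^{O(1)}.$$
For large $n$ we have $r\le\ell$, and $\ell\to\infty$. Theorem 3.1 supplies a witness that no such integer point exists. The total time $n^{O(s)}+m^{O(r)}$ is within the stated bound. □

## 6. Concluding remarks

Theorem 5.1 also holds for smoothed formulas, in which the signs start arbitrary and are flipped independently with a fixed probability $\phi\in(0,1/2]$. Such a flip is the same as redrawing the sign with probability $2\phi$. With high probability, a constant fraction of the clauses have all their signs redrawn, and the witness may name this subformula.

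The distribution in Theorem 2.1 depends only on $Q$. In particular, it contains a nonempty even cover of size $O(un)$. This gives an entropy proof of the hypergraph Moore bound up to an arbitrarily small power of $\Delta$. The proof gives no efficient way to sample the distribution. Likewise, in view of [16], we do not claim that level $r$ of the closure can be optimized over in time $m^{O(r)}$.

Theorem 4.1 concerns the decoding polytope. It does not show that the exponents $\alpha_k$ are optimal for satisfiability. We also leave open whether the factors $\Delta^{\pm\delta}$ in Theorems 3.1 and 4.1 can be replaced by constants.
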